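\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fb}{\bar F}
\newcommand{\dl}{\underline{\delta}}

\title{The Price of Unknown Patience in Contingent Renewal Supply Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A manufacturer (OEM) can induce a supplier to build non-verifiable capacity by making the next product generation conditional on his deliveries. Meijer, van Jaarsveld, de Kok and Tang showed that, in the high-margin limit, such a contract coordinates the supply chain while leaving the supplier a profit share of order $1-\delta$, where $\delta$ is his discount factor. Their price depends on $\delta$. We determine how much of this performance can be kept when only the supplier knows $\delta$. Demand is i.i.d.\ with a continuous log-concave survival function, and the only payments are linear wholesale prices between the production cost and the retail price.

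Suppose that each contract on a menu has one price and an arbitrary renewal rule. If the menu coordinates every $\delta\in[0,1)$, the OEM's profit divided by the supplier's, averaged uniformly over $\delta$, is at most $2$, and no smaller constant works for all demands. A decreasing target for the supplier's share can be met near $\delta=1$ by a coordinating menu of this kind exactly when its reciprocal is integrable. For $0\le\delta<1-1/N$, the least attainable multiple of $1-\delta$ is asymptotic to $\ln N$ times an explicit constant between $1/2$ and $2/\pi$. If prices may depend on history, coordination is not required, and both firms' profits are discounted at $\delta$, the corresponding multiple for the OEM's loss is of order $\ln N/\ln\ln N$. For one such menu serving all types, the best loss rate is $(1-\delta)\ln\frac1{1-\delta}$, and a harmonic schedule of price reductions attains it.
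\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how much of the supply chain profit an original equipment manufacturer (OEM) can secure through contract renewals when she does not know how patient her supplier is. The setting is the high-tech supply chain of Meijer et al.\ (2021). A single supplier builds new capacity for each product generation before demand is known, and the OEM cannot verify that capacity. A shortfall penalty would align the two firms, but at high margins it is too large to collect. Meijer et al.\ therefore propose a wholesale price contract that is renewed only if the supplier meets demand. With advance orders $b$ and exponential additional demand of mean $1/\lambda$, this contract coordinates the supply chain. As the margin grows, the supplier's share of the profit tends to
\begin{equation}\label{eq:limit}
\frac{1-\delta}{1+\delta b\lambda},
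\end{equation}
where $\delta$ is the discount factor. They conclude that an OEM benefits from finding patient suppliers.

To collect this benefit, the OEM must tune her price to $\delta$. Moving from $\delta=0.90$ to $\delta=0.95$ roughly halves \eqref{eq:limit}. Yet $\delta$ reflects the supplier's cost of capital and his prospects of staying in the business, which he knows better than she does. If she simply offered all the coordinating prices, every supplier would pick the highest. She can do better by pairing lower prices with more generous renewal rules. The question is how much better.

We answer it with lower bounds that cover every randomized, history-dependent renewal rule, and with menus that match them. Throughout, demand is i.i.d.\ with a continuous log-concave survival function, and the only payments are linear wholesale prices between the production cost and the retail price. If $\delta$ is known, a supplier share of $1-\delta$ is attainable at every margin. If $\delta$ is private, we obtain the following.

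\begin{enumerate}
\item \textbf{A budget constraint across types.} Suppose that each contract has one price, and that the menu coordinates every $\delta\in[0,1)$ while leaving type $\delta$ the share $s(\delta)$. Then
\[
\int_0^1\frac{1-s(\delta)}{s(\delta)}\,\frac{d\delta}{\delta^{3/2}}\le 2 .
\]
No smaller constant works for all demands. For the curve \eqref{eq:limit} the integral is infinite.

\item \textbf{An exact test.} Such a menu can hold the share below a given decreasing curve $\hat s$ near $\delta=1$ if and only if $1/\hat s$ is integrable. Hence the rate $(1-\delta)\ln^{1+\varepsilon}\frac1{1-\delta}$ is attainable for every $\varepsilon>0$, and no multiple of $(1-\delta)\ln\frac1{1-\delta}$ is.

\item \textbf{An exact constant.} For the types $0\le\delta<1-1/N$, the least $C$ for which such a menu achieves $s(\delta)\le C(1-\delta)$ is asymptotic to
$\frac{\kappa}{2\arctan\kappa}\ln N$. Here $\kappa\in(0,1)$ is an explicit measure of the temptation to underinvest.

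\item \textbf{The limited value of changing prices.} Now allow history-dependent prices, drop the requirement of coordination, and discount both firms' profits at $\delta$, as Meijer et al.\ do. The corresponding factor for the OEM's loss is of order $\ln N/\ln\ln N$. If one menu must serve all types, the best rate of loss is $(1-\delta)\ln\frac1{1-\delta}$.
\end{enumerate}

All the lower bounds have the same source. A supplier invests today only if he is owed future profit, and a slightly more patient supplier values that same promise more. The supplier's payoff must therefore rise with $\delta$ at least as fast as the discounted sum of all outstanding promises. A low share requires a long relationship, a long relationship makes this sum large, and every more patient type must be paid for it.

After reviewing related work in \S\ref{sec:lit}, we set up the model and the known-$\delta$ benchmark in \S\ref{sec:known}. Menus of fixed-price contracts are analyzed in \S\ref{sec:fixed}, and history-dependent prices in \S\ref{sec:ext}. We conclude in \S\ref{sec:concl}. The proofs are collected in the Appendix.

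\section{Literature Review}\label{sec:lit}

The closest work is Meijer et al.\ (2021; journal version 2022), whose model we adopt. Taylor and Plambeck (2007a,b) study relational contracts for repeated capacity investment, including unobserved capacity and price-only agreements. Our constructions dismiss a supplier only when he fails to deliver within an agreed capacity, a device in the spirit of Taylor and Plambeck (2007a). The use of future rents to secure present performance goes back to Klein and Leffler (1981) and Shapiro and Stiglitz (1984). In all of these papers the discount factor is known.

A second stream studies long-term relationships with private information. In Halac (2012) the private parameter is an outside option, and in Yang (2013) and Malcomson (2016) it is the agent's productivity or cost. Ghosh and Ray (1996), Kranton (1996) and Kartal (2018) let patience itself be private and study how cooperation develops in equilibrium. We instead give the OEM full commitment and a continuum of patience levels, and ask which divisions of profit remain feasible.

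Time preferences can also be screened by the timing of payments or deliveries. Salop and Salop (1976) sort workers by their propensity to quit using wages that rise with tenure, and Yang (2021) treats price discrimination with private discount rates. In our model the deferred payments must also deter hidden underinvestment, and this second role drives the bounds. We know of no earlier integral test or logarithmic bound for this problem.

We use two standard tools: the envelope argument (see Milgrom and Segal 2002) and continuation values (Spear and Srivastava 1987). Our budget constraint resembles Kraft's inequality, under which code lengths $\log_2 n$ for the integers just fail to be attainable (see Elias 1975). This is an analogy only, and no coding result is used.

\section{Contracting when patience is known}\label{sec:known}

\subsection{Centralized supply chain: a benchmark}

In each generation, capacity $x$ costs $c>0$ per unit and cannot be reused. Demand $D$ is then realized, and $\min\{D,x\}$ units are produced at unit cost $k$ and sold at price $r>k+c$. Demands are i.i.d.\ across generations. Their survival function $\Fb=1-F$ is continuous and log-concave, with $\Fb(0)=1$. This covers both demand models of Meijer et al.: a base demand plus an exponential or an Erlang variable.

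Expected sales are $S(x)=\int_0^x\Fb(y)\,dy$. At wholesale price $w$ the supplier earns
$\pi(x,w)=(w-k)S(x)-cx$, and the supply chain earns $\Pi(x)=\pi(x,r)$. The unique maximizer $x^*$ of $\Pi$ solves $\Fb(x^*)=1/M$, where $M=(r-k)/c$. We choose the unit of money so that
\[
\Pi(x^*)=1 .
\]
Capacities lie in $[0,\bar x]$, where the bound $\bar x\ge x^*$ is finite but arbitrary.

It is convenient to index prices by shares. At capacity $x^*$, the price $w(s)=r-(1-s)/S(x^*)$ gives the supplier $s$ and the OEM $1-s$. For $s\in[0,1]$ it lies in $(k+c,r]$. At this price and capacity $x$, the supplier earns
\[
u(x,s)=\Pi(x)-(1-s)\frac{S(x)}{S(x^*)} .
\]
Two constants measure his temptation to underinvest at the break-even price $w(0)$:
\begin{equation}\label{eq:kappa}
g=\max_{0\le x\le x^*}u(x,0),\qquad
\kappa=\max_{0\le x\le x^*}\frac{u(x,0)}{\Fb(x)} .
\end{equation}
The first is his largest gain. The second is his largest gain per unit of probability of being found short.

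\begin{lemma}\label{lem:kappa}
We have $0<g\le\kappa<1$. For $s\in[0,1]$, we have $u(x,s)\le s+(1-s)\kappa\Fb(x)$ if $x\le x^*$, and $u(x,s)\le s$ if $x\ge x^*$. If $D-b$ is exponential with rate $\lambda$, then with $\omega=x^*/S(x^*)$,
\[
\kappa=\frac{Me^{\omega/M-1}-\omega}{(M-1)(1+b\lambda)-\ln M}
\;\longrightarrow\;\frac1{e(1+b\lambda)}\qquad(M\to\infty).
\]
\end{lemma}

\subsection{Renewal contracts}

The supplier serves generations $t=0,1,\dots,Y-1$, where $1\le Y\le\infty$. A \emph{contract} specifies a price $w_t\in[k,r]$ before each generation and a renewal decision after it. Both may depend on all demands and deliveries so far, and on public lotteries. The OEM commits to the contract, and there are no other payments. A contract is \emph{fixed-price} if it states one price for all generations. Its renewal rule is unrestricted.

Knowing $w_t$, the supplier privately chooses $x_t$, and he then delivers $\min\{D_t,x_t\}$. He maximizes $\E\sum_{t<Y}\delta^t\pi(x_t,w_t)$. Non-renewal is final: he earns nothing further, and the OEM turns to a new supplier.

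For $D-b$ exponential with rate $\lambda$, Meijer et al.\ (2021, \S4.3.1) show that renewing exactly when demand is met induces $x^*$ at the price
\[
w^\delta=k+\frac{\delta c(1+b\lambda+\ln M)+(1-\delta)(r-k)}{1+\delta b\lambda}.
\]
Put $R=1-1/M$. In our units $r-w^\delta=\delta\lambda/(1+\delta b\lambda)$, and $\lambda S(x^*)=b\lambda+R$. The ratio of the OEM's profit to the supplier's under their contract is therefore
\begin{equation}\label{eq:source}
\theta_0(\delta)=\frac{\delta(b\lambda+R)}{1-\delta R}.
\end{equation}

Our constructions use \emph{quota contracts}, which are described by sequences $s_t,p_t\in[0,1]$. Generation $t$ pays the price $w(s_t)$. A supplier who delivers at least $\min\{D_t,x^*\}$ is renewed with probability $p_t$, and any other is dismissed. The \emph{spot contract} has $(s_t,p_t)\equiv(1,0)$. It induces $x^*$ and is worth $1$ to every supplier.

\begin{lemma}\label{lem:verify}
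Fix a quota contract and $\delta\in[0,1)$. If a bounded sequence $(v_t)$ satisfies
\begin{equation}\label{eq:verify}
v_t\ge s_t+\delta p_tv_{t+1}\quad\text{and}\quad v_t\ge s_t+(1-s_t)\kappa\qquad(t\ge0),
\end{equation}
then no capacity strategy earns more than $v_0$. The second inequality holds whenever $v_t\ge1$.
\end{lemma}

Take $s_t=1-\delta$ and $p_t=v_t=1$. Always building $x^*$ earns exactly $1$, so it is optimal. An OEM who knows $\delta$ can thus coordinate the supply chain and concede only the share $1-\delta$. We use this share as the yardstick below.

\section{Fixed-price contracts when patience is private}\label{sec:fixed}

From now on the supplier's \emph{type} $\delta$ is private and lies in an interval $\mathcal T\subseteq[0,1)$. A \emph{menu for $\mathcal T$} is a set of contracts, together with a choice of contract and capacity strategy for each type. The choice must be optimal for that type among all contracts in the set and all strategies. In particular, a supplier may take another type's contract and then underinvest. The menu is \emph{coordinating} if every type builds $x^*$ in every generation that he serves.

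Let $U(\delta)$ be the payoff of type $\delta$. Let $V_t$ be his continuation value when he is about to choose $x_t$, with $V_t=0$ if $t\ge Y$. The next lemma holds for all menus, fixed-price or not.

\begin{lemma}\label{lem:envelope}
In every menu, $U$ is nonnegative and nondecreasing, and for almost every $\delta$,
\[
U'(\delta)\ge\sum_{t\ge1}\delta^{t-1}\,\E V_t .
\]
\end{lemma}

\subsection{A budget constraint across types}

Consider a coordinating menu of fixed-price contracts. Type $\delta$ receives the same expected share $s(\delta)$ in each generation, so the division of profit does not depend on how the OEM discounts. We take $s$ to be measurable and write
\[
\theta(\delta)=\frac{1-s(\delta)}{s(\delta)}
\]
for the ratio of the OEM's profit to the supplier's.

\begin{proposition}\label{prop:kraft}
Every coordinating fixed-price menu for $[\dl,1)$ has $s>0$ and $\int_{\dl}^1 d\delta/s(\delta)<\infty$. If $\dl=0$, then
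\begin{equation}\label{eq:kraft}
\int_0^1\theta(\delta)\,\delta^{-3/2}\,d\delta\le2 .
\end{equation}
\end{proposition}

Inequality \eqref{eq:kraft} involves neither the margin nor the demand distribution. Larger margins and more advance orders both raise \eqref{eq:source}, but neither relaxes this bound. The first assertion shows that ruling out impatient suppliers does not restore the rate $1-\delta$ either.

\begin{corollary}\label{cor:source}
Let $D-b$ be exponential with rate $\lambda$. If a coordinating fixed-price menu for $[0,1)$ has $\theta(\delta)\ge\alpha\,\theta_0(\delta)$ for all $\delta$, then
\[
\alpha\le\frac{\sqrt R}{(b\lambda+R)\operatorname{artanh}\sqrt R}
\;\sim\;\frac{2}{(1+b\lambda)\ln M}\qquad(M\to\infty).
\]
\end{corollary}

\noindent\textbf{A numerical example.}
Meijer et al.\ illustrate their results with $M=100$, $b=50$ and $1/\lambda=100$. Here $R=0.99$ and $b\lambda=0.5$. Their ratio $\theta_0$ makes the left side of \eqref{eq:kraft} about $8.97$. Every coordinating fixed-price menu for $[0,1)$ therefore leaves the OEM less than $23\%$ of that ratio against some type.

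\subsection{Renewal lotteries and an exact test}

A slightly stronger budget constraint is sufficient. It is enough to offer contracts that pair a price with a constant renewal probability.

\begin{proposition}\label{prop:lottery}
Let $s:(0,1)\to(0,1]$ be nonincreasing, let $\theta=(1-s)/s$, and suppose that
\begin{equation}\label{eq:suff}
\int_0^1\theta(\delta)\,\delta^{-2}\,d\delta\le1 .
\end{equation}
Give type $0$ the spot contract. Give type $\delta>0$ the quota contract with constant share $s(\delta)$ and constant renewal probability
\[
p(\delta)=\frac1\delta-s(\delta)\int_\delta^1\frac{dy}{y^2s(y)} .
\]
Then $p(\delta)\in[0,1]$, and this is a coordinating menu for $[0,1)$.
\end{proposition}

Near $\delta=1$, conditions \eqref{eq:kraft} and \eqref{eq:suff} differ only by a constant factor. Together they decide which rates are attainable.

\begin{corollary}\label{cor:test}
Let $\hat s:[0,1)\to(0,1]$ be nonincreasing and let $\dl\in[0,1)$. Some coordinating fixed-price menu for $[\dl,1)$ has $s(\delta)\le\hat s(\delta)$ for all $\delta$ close to $1$ if and only if $\int_0^1d\delta/\hat s(\delta)<\infty$.
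\end{corollary}

\subsection{The price of unknown patience}

Suppose now that the supplier's horizon $1/(1-\delta)$ is known to be below $N$. Let $C_{\rm fix}(N)$ be the infimum of all $C$ such that some coordinating fixed-price menu for $[0,1-1/N)$ has $s(\delta)\le C(1-\delta)$ for every type.

\begin{proposition}\label{prop:sharp}
For fixed $r,k,c$ and $F$,
\[
\lim_{N\to\infty}\frac{C_{\rm fix}(N)}{\ln N}=\frac{\kappa}{2\arctan\kappa}\in\Big(\frac12,\frac2\pi\Big).
\]
The limit is approached by menus consisting of the spot contract and $O(\ln N)$ quota contracts, each with a guaranteed term followed by renewal lotteries.
\end{proposition}

The form of these contracts follows from Lemma~\ref{lem:envelope}. The OEM wants to pay off her promise $U$ as early as she can, so she first renews a compliant supplier with certainty. This runs the promise down at rate $s$. She cannot keep it below about $\kappa$ for long without losing the investment, so she then holds it at that level with lotteries. The outstanding promises add up to about $(U^2+\kappa^2)/(2s)$. Integrating $2\,dU/(U^2+\kappa^2)$ from the spot value $1$ to infinity gives the arctangent. The proof makes this precise. It also shows that renewal rules which react to realized demand cannot improve the constant.

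\begin{corollary}\label{cor:two}
The supremum of $\int_0^1\theta(\delta)\,d\delta$ over coordinating fixed-price menus for $[0,1)$ lies between $2\arctan(\kappa)/\kappa$ and $2$. Hence the constant $2$ in \eqref{eq:kraft} cannot be replaced by a smaller one that holds for all demands and margins.
\end{corollary}

With exponential additional demand, $b\lambda=1$ and a sufficiently large margin, the lower value already exceeds $1.97$.

\section{Extension: history-dependent prices}\label{sec:ext}

We now allow every contract of \S\ref{sec:known}, and we no longer require coordination. Profits may then vary over time, so we must say how they are weighted. Like Meijer et al., we discount both firms' profits at $\delta$. This is natural when $\delta$ combines a common interest rate with the supplier's private probability of remaining in the business. Define
\[
T(\delta)=\E\sum_{t<Y}\delta^t,\qquad
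\ell(\delta)=1-\frac1{T(\delta)}\,\E\sum_{t<Y}\delta^t(r-w_t)S(x_t).
\]
The \emph{loss} $\ell$ is the fraction of the first-best profit of the relationship that the OEM does not receive. It equals $s$ in a coordinating fixed-price menu. If all successive suppliers have type $\delta$, then $1-\ell$ is the fraction of net present value studied by Meijer et al.

\subsection{A lower bound for all menus}

A small loss forces the OEM to keep promises outstanding, however she sets her prices.

\begin{lemma}\label{lem:general}
Every menu satisfies $U\le\ell T$. For each $g'\in(0,g)$ there is an $\ell_0\in(0,1)$, depending only on $g',r,k,c$ and $F$, such that in every menu $U'(\delta)\ge g'T(\delta)$ for almost every $\delta$ with $\ell(\delta)\le\ell_0$.
\end{lemma}

\begin{proposition}\label{prop:lower}
For every $\dl\in[0,1)$ and every menu for $[\dl,1)$, coordinating or not, the loss defined above satisfies
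\[
\limsup_{\delta\to1}\frac{\ell(\delta)}{(1-\delta)\ln\frac1{1-\delta}}\ge g>0 .
\]
\end{proposition}

\subsection{Scheduled price reductions}

Let $\sigma_0\ge\sigma_1\ge\cdots$ lie in $(0,1]$ and tend to $0$. The associated \emph{ladder menu} lets the supplier choose a term $n\ge0$. Generations $t<n$ pay the price $w(\sigma_t)$, with certain renewal if the quota is met. Generation $n$ is the last, and it pays the retail price.

\begin{proposition}\label{prop:ladder}
Every ladder menu is a coordinating menu for $[0,1)$, with type $\delta$ choosing $n=\#\{t:\sigma_t\ge1-\delta\}$. For $\sigma_t=1/(t+1)$ and every $\delta\in[0,1)$,
\[
\ell(\delta)\le\frac e{e-1}\,(1-\delta)\Big(2+\ln\frac1{1-\delta}\Big).
\]
\end{proposition}

By Proposition~\ref{prop:lower} this rate is the best possible, and by Corollary~\ref{cor:test} no coordinating fixed-price menu reaches it. Price reductions help because they pay the information rent early, when patient and impatient suppliers value it almost equally.

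For bounded horizons, let $C_{\rm var}(N)$ be the infimum of all $C$ such that some menu for $[0,1-1/N)$ has $\ell(\delta)\le C(1-\delta)$ for every type.

\begin{proposition}\label{prop:var}
For fixed $r,k,c$ and $F$, as $N\to\infty$,
\[
\Big(\frac g2-o(1)\Big)\frac{\ln N}{\ln\ln N}\le C_{\rm var}(N)\le\Big(\frac{2e}{e-1}+o(1)\Big)\frac{\ln N}{\ln\ln N}.
\]
The upper bound is achieved by a ladder menu.
\end{proposition}

\section{Discussion and conclusion}\label{sec:concl}

Contingent renewal lets an OEM concede a share of order $1-\delta$, but this guarantee depends on her knowing $\delta$. When patience is private and may be arbitrarily close to $1$, no menu of wholesale prices and renewal rules keeps it. For coordinating fixed-price menus we found exactly which decreasing rates remain attainable, and the exact leading constant for bounded horizons. For general menus we found the optimal orders. The loss is logarithmic, so the qualitative advice of Meijer et al.\ survives: an OEM can still obtain nearly all the profit from a very patient supplier. Our menus achieve this by letting the supplier trade price against the length of the relationship.

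The results have limits. The logarithms matter only when the range of plausible horizons is wide. If $\delta\ge\dl$ is known, a single quota contract coordinates all types at the share $1-\dl$. The constants in \eqref{eq:kraft} and Proposition~\ref{prop:sharp} use the requirement that even a myopic supplier builds $x^*$. The lower bounds of \S\ref{sec:ext} use a common discount factor, and we do not claim them for an OEM who discounts differently. We have not determined the leading constants in that section. Finally, we have excluded enforceable penalties and nonlinear tariffs, which give incentives within a single generation.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Elias, P. (1975). Universal codeword sets and representations of the integers. \emph{IEEE Transactions on Information Theory} 21(2).
\item Ghosh, P. and D. Ray (1996). Cooperation in community interaction without information flows. \emph{Review of Economic Studies} 63(3).
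\item Halac, M. (2012). Relational contracts and the value of relationships. \emph{American Economic Review} 102(2).
\item Kartal, M. (2018). Honest equilibria in reputation games: The role of time preferences. \emph{American Economic Journal: Microeconomics} 10(1).
\item Klein, B. and K. B. Leffler (1981). The role of market forces in assuring contractual performance. \emph{Journal of Political Economy} 89(4).
\item Kranton, R. E. (1996). The formation of cooperative relationships. \emph{Journal of Law, Economics, and Organization} 12(1).
\item Malcomson, J. M. (2016). Relational incentive contracts with persistent private information. \emph{Econometrica} 84(1).
\item Meijer, M. S., W. van Jaarsveld, T. de Kok and C. S. Tang (2021). Contingent penalty and contingent renewal supply contracts in high-tech industry. arXiv:2105.08978. Journal version: Direct versus indirect penalties for supply contracts in high-tech industry, \emph{European Journal of Operational Research} (2022).
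\item Milgrom, P. and I. Segal (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70(2).
\item Salop, J. and S. Salop (1976). Self-selection and turnover in the labor market. \emph{Quarterly Journal of Economics} 90(4).
\item Shapiro, C. and J. E. Stiglitz (1984). Equilibrium unemployment as a worker discipline device. \emph{American Economic Review} 74(3).
\item Spear, S. E. and S. Srivastava (1987). On repeated moral hazard with discounting. \emph{Review of Economic Studies} 54(4).
\item Taylor, T. A. and E. L. Plambeck (2007a). Supply chain relationships and contracts: The impact of repeated interaction on capacity investment and procurement. \emph{Management Science} 53(10).
\item Taylor, T. A. and E. L. Plambeck (2007b). Simple relational contracts to motivate capacity investment: Price only vs.\ price and quantity. \emph{Manufacturing \& Service Operations Management} 9(1).
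\item Yang, F. (2021). Costly multidimensional screening. arXiv:2109.00487.
\item Yang, H. (2013). Nonstationary relational contracts with adverse selection. \emph{International Economic Review} 54(2).
\end{list}

\appendix
\section{Proofs}

Let $x_g$ and $x_\kappa$ attain the maxima in \eqref{eq:kappa}. We write $\E_t$ for expectation given the supplier's information when he is about to choose $x_t$. Two standard facts are used repeatedly. First, for $\delta>0$ an optimal strategy is almost surely optimal from every generation on, since a change on an event of positive probability would otherwise improve it. Second, the derivative of a nondecreasing function integrates to at most its increment.

\paragraph{Proof of Lemma \ref{lem:kappa}}
\begin{proof}
Since $\Pi(x^*)=1$, we have $u(x,0)=c(\omega S(x)-x)$ with $\omega=x^*/S(x^*)\in(1,M)$. This function vanishes at $0$ and at $x^*$, and its slope at $0$ is positive. Hence $0<g\le\kappa$, and $x_g,x_\kappa\in(0,x^*)$.

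Log-concavity gives $\Fb(x+y)\le\Fb(x)\Fb(y)$. Together with $\Pi(x)\le1$, this yields, for $0<x\le x^*$,
\[
u(x,0)\le\frac{S(x^*)-S(x)}{S(x^*)}\le\Fb(x)\,\frac{S(x^*-x)}{S(x^*)}<\Fb(x).
\]
So $\kappa<1$. The first inequality holds for all $x$, so $u(x,0)\le0$ for $x\ge x^*$. Both bounds on $u(x,s)$ now follow from $u(x,s)=s\Pi(x)+(1-s)u(x,0)$.

In the exponential case $u(x,0)/\Fb(x)$ increases on $[0,b]$. For $x=x^*-y/\lambda$ with $0\le y\le\ln M$, it equals
\[
\frac c\lambda\big(Mye^{-y}-\omega(1-e^{-y})\big).
\]
This is largest at $y=1-\omega/M\in(0,\ln M)$, where its value is $\frac c\lambda(Me^{\omega/M-1}-\omega)$. The normalization $\Pi(x^*)=1$ reads $\lambda/c=(M-1)(1+b\lambda)-\ln M$, which gives the formula. The limit follows because $\omega=O(\ln M)$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:verify}}
\begin{proof}
A supplier with $x\ge x^*$ always meets the quota, and $u(x,s_t)+\delta p_tv_{t+1}\le v_t$ by Lemma~\ref{lem:kappa}. A supplier with $x<x^*$ meets it with probability $F(x)$, and
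\[
u(x,s_t)+F(x)\delta p_tv_{t+1}\le F(x)(s_t+\delta p_tv_{t+1})+\Fb(x)\big(s_t+(1-s_t)\kappa\big)\le v_t .
\]
By induction on $n$, under any strategy the expected discounted profit of the first $n$ generations plus $\delta^n\Prob(Y>n)v_n$ is at most $v_0$. Let $n\to\infty$. The last assertion holds because $\kappa<1$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:envelope}}
\begin{proof}
The supplier can always build nothing, so $U\ge0$, and $V_t\ge0$ almost surely for each type $\delta>0$. The $V_t$ are bounded, and the expected profit of generation $t$ is $\E V_t-\delta\E V_{t+1}$. A type $\delta'>\delta$ can copy the contract and strategy of type $\delta$. Hence
\[
U(\delta')\ge\sum_{t\ge0}(\delta')^t(\E V_t-\delta\E V_{t+1})
=U(\delta)+(\delta'-\delta)\sum_{t\ge1}(\delta')^{t-1}\E V_t .
\]
If $0\in\mathcal T$, any type can copy type $0$ for one generation and then build nothing, so $U(\delta')\ge U(0)$. Thus $U$ is nondecreasing and almost everywhere differentiable. The bound on $U'$ follows from the display, since $(\delta')^{t-1}\ge\delta^{t-1}$.
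\end{proof}

\paragraph{Proof of Proposition \ref{prop:kraft}}
\begin{proof}
For a given type let $a_t=\delta^t\Prob(Y>t)\in[0,1]$, so that $U=s\sum_ta_t$. Since $U\ge0$ and $w\le r$, we have $s\in[0,1]$. Building $x_g$ once and nothing afterwards earns $u(x_g,s)\ge g$. So $U\ge g$ and $s>0$.

Always building $x^*$ in a given type's contract yields a power series in the discount factor with nonnegative coefficients, and $U$ is the maximum of these series. Thus $U$ is convex, and it is locally absolutely continuous on $(\dl,1)$.

Next, $\delta^t\E V_t=s\sum_{j\ge t}a_j$. Using Lemma~\ref{lem:envelope}, then $t\ge\sum_{j<t}a_j$, and then $a_t^2\le a_t$, we get for almost every $\delta$
\[
\delta U'\ge s\sum_tta_t\ge\frac s2\Big[\Big(\sum_ta_t\Big)^2-\sum_ta_t^2\Big]\ge\frac{U^2}{2s}-\frac U2 .
\]
Consequently
\[
\frac d{d\delta}\,\frac{1-1/U}{\sqrt\delta}
=\frac1{2\delta^{3/2}}\Big(\frac{2\delta U'}{U^2}-1+\frac1U\Big)\ge\frac{\theta}{2\delta^{3/2}} .
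\]
For $\dl<\delta_1<\delta_2<1$ this gives
\begin{equation}\label{eq:integrated}
\int_{\delta_1}^{\delta_2}\theta(\delta)\,\delta^{-3/2}d\delta\le\frac2{\sqrt{\delta_2}}+\frac2{\sqrt{\delta_1}}\Big(\frac1{U(\delta_1)}-1\Big).
\end{equation}
If $\dl>0$, the right side is bounded because $U\ge g$.

If $\dl=0$, type $0$ builds $x^*$. This requires $w=r$, since $\partial_x\pi(x^*,w)<0$ for $w<r$. So $U\ge U(0)=1$, and the last term of \eqref{eq:integrated} is at most $0$. Letting $\delta_1\to0$ and $\delta_2\to1$ proves \eqref{eq:kraft}. In both cases $1/s=1+\theta$ is integrable.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:source}}
\begin{proof}
Substituting $\delta=y^2$ gives
\[
\int_0^1\theta_0(\delta)\,\delta^{-3/2}d\delta=2(b\lambda+R)\int_0^1\frac{dy}{1-Ry^2}
=\frac{2(b\lambda+R)}{\sqrt R}\operatorname{artanh}\sqrt R .
\]
Now apply \eqref{eq:kraft}, and note that $2\operatorname{artanh}\sqrt R=\ln\big(M(1+\sqrt R)^2\big)\sim\ln M$.
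\end{proof}

\paragraph{Proof of Proposition \ref{prop:lottery}}
\begin{proof}
Let $\phi(\delta)=\int_\delta^1dy/(y^2s(y))>0$. By \eqref{eq:suff},
\[
\phi(\delta)=\frac1\delta-1+\int_\delta^1\frac{\theta(y)}{y^2}\,dy\le\frac1\delta ,
\]
so $p(\delta)\ge0$. Since $s$ is nonincreasing, $s(\delta)\phi(\delta)\ge1/\delta-1$, so $p(\delta)\le1$.

By always building $x^*$ in his own contract, type $\delta>0$ earns
\[
v=\frac{s(\delta)}{1-\delta p(\delta)}=\frac1{\delta\phi(\delta)}\ge1 .
\]
This is at least the value of the spot contract. Now consider the contract of any type $\delta'>0$, including $\delta'=\delta$. After division by $\delta v$, the inequality $v\ge s(\delta')+\delta p(\delta')v$ becomes
\[
s(\delta')\big(\phi(\delta)-\phi(\delta')\big)\le\frac1\delta-\frac1{\delta'},
\qquad\text{that is,}\qquad
\int_\delta^{\delta'}\Big(\frac{s(\delta')}{s(y)}-1\Big)\frac{dy}{y^2}\le0 .
\]
Monotonicity of $s$ gives this for both orders of $\delta$ and $\delta'$. By Lemma~\ref{lem:verify} with $v_t\equiv v$, no strategy in that contract earns type $\delta$ more than $v$. Finally, type $0$ earns at most $1$ in any contract, so the spot contract is optimal for him.
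\end{proof}

\paragraph{Proof of Corollary \ref{cor:test}}
\begin{proof}
Necessity follows from Proposition~\ref{prop:kraft}, since $1/\hat s$ is bounded on compact subsets of $[0,1)$. For sufficiency, let $s=\hat s$ on $[1-\eta,1)$ and $s=1$ elsewhere. Then \eqref{eq:suff} holds for small $\eta>0$, and Proposition~\ref{prop:lottery} applies.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:sharp}: lower bound}
\begin{proof}
Take a coordinating fixed-price menu for $[0,1-1/N)$ with $s(\delta)\le C(1-\delta)$. As in the proof of Proposition~\ref{prop:kraft}, $U\ge1$ and $s>0$. Fix $m\in(0,\kappa)$ and put $\varepsilon=(\kappa-m)\Fb(x_\kappa)/2$. We claim that for almost every type,
\begin{equation}\label{eq:arctan}
\frac1s\le\frac{2U'}{U^2+m^2}+2+\frac2\varepsilon .
\end{equation}
This is clear if $s>\varepsilon$, so assume $s\le\varepsilon$ and $\delta>0$.

\emph{Step 1: the promise is seldom below $m$.}
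On $\{Y>t\}$ we have $V_t=s+\E_t[\delta V_{t+1}]$. The supplier could instead build $x_\kappa$. If $D_t\le x_\kappa$, his deliveries are unchanged and he can continue as planned. Otherwise he can build nothing from then on. Hence
\[
V_t\ge u(x_\kappa,s)+\E_t\big[\delta V_{t+1}1_{\{D_t\le x_\kappa\}}\big].
\]
Since $u(x_\kappa,s)\ge\kappa\Fb(x_\kappa)$, we get $\E_t[\delta V_{t+1}1_{\{D_t>x_\kappa\}}]\ge\kappa\Fb(x_\kappa)-s$. Therefore, on $\{Y>t\}$,
\[
\E_t(\delta V_{t+1}-m)^+\ge(\kappa-m)\Fb(x_\kappa)-s\ge\varepsilon .
\]
Let $L_t$ be the event $\{Y>t,\ V_t\le m\}$. Then
\[
\delta\,\E_t\min\{V_{t+1},m\}\le\E_t\min\{\delta V_{t+1},m\}\le\min\{V_t,m\}-\varepsilon1_{L_t}.
\]
Indeed, on $L_t$ the middle term equals $V_t-s-\E_t(\delta V_{t+1}-m)^+$. Off $L_t$, either $V_t>m$ or all terms vanish. Multiplying by $\delta^t$, taking expectations and summing gives
\begin{equation}\label{eq:occupation}
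\sum_{t\ge0}\delta^t\,\Prob(L_t)\le m/\varepsilon .
\end{equation}

\emph{Step 2: the sum of the promises.}
Let $\Psi(v)=mv$ for $v\le m$ and $\Psi(v)=(v^2+m^2)/2$ for $v\ge m$. This function is convex, with $\Psi'(v)=\max\{v,m\}$. Put $Z_t=\delta^tV_t$, so that $Z_t-\E_tZ_{t+1}=s\delta^t1_{\{Y>t\}}$. Convexity gives
\[
\Psi(Z_t)-\E_t\Psi(Z_{t+1})\le s\delta^t\max\{Z_t,m\}1_{\{Y>t\}}\le s\delta^t(V_t+m1_{L_t}).
\]
Take expectations and sum over $t$, noting that $Z_t\to0$ uniformly. By Jensen's inequality, Lemma~\ref{lem:envelope} and \eqref{eq:occupation},
\[
\frac{U^2+m^2}2=\Psi(U)\le\E\Psi(V_0)\le s\Big(U+U'+\frac{m^2}\varepsilon\Big).
\]
Since $U\ge1$, this implies \eqref{eq:arctan}.

\emph{Step 3: integration.}
For $1/N<\eta<1$, integrate \eqref{eq:arctan} over $[1-\eta,1-1/N)$:
\[
\frac{\ln(\eta N)}C\le\int_1^\infty\frac{2\,dy}{y^2+m^2}+\Big(2+\frac2\varepsilon\Big)\eta
=\frac{2\arctan m}m+\Big(2+\frac2\varepsilon\Big)\eta .
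\]
Let $N\to\infty$, then $\eta\to0$, and then $m\to\kappa$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:sharp}: upper bound}
\begin{proof}
Fix $\alpha>\kappa/(2\arctan\kappa)$. Choose $m\in(\kappa,1)$ with $2\arctan(m)/m>1/\alpha$. Put
\[
\gamma=\frac{m-\kappa}3,\qquad Q(y)=\frac{y^2+m^2}2,\qquad H(y)=\int_y^\infty\frac{dv}{Q(v)} .
\]
Then $H(1)>1/\alpha$, so we can fix $h\in(0,\gamma/10)$ with
\begin{equation}\label{eq:h}
H(1+h)-\frac{h(1+h)}{\alpha\ln(1+h)}-8h>0 .
\end{equation}
Let $N$ be large, $C=\alpha\ln N$ and $J=\lceil\ln N/\ln(1+h)\rceil$. We construct a coordinating menu for $[0,1)$ in which $s(\delta)\le(C+1)(1-\delta)$ for all $\delta<1-1/N$.

\emph{Step 1: the menu.}
Define
\[
\sigma_j=h^2(1+h)^{-j},\qquad B_0=1+h,\qquad B_{j+1}=B_j+(1+h)\Big(\frac{hQ(B_j)}C+\sigma_j\Big).
\]
Note that $\sigma_j\le\gamma$ and $\sum_j\sigma_j\le2h$. Since $Q(B_j)\ge1/2$,
\[
H(B_j)-H(B_{j+1})\le\frac{B_{j+1}-B_j}{Q(B_j)}\le(1+h)\Big(\frac hC+2\sigma_j\Big).
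\]
Thus $H(B_J)\ge H(1+h)-h(1+h)J/C-8h$, and the right side converges to the positive number in \eqref{eq:h}. So for large $N$ we have $B_J\le\bar B$, with $\bar B$ independent of $N$. For $i\le j\le J$ it follows that
\begin{equation}\label{eq:slow}
B_j-B_i\le2(j-i)Q(\bar B)/C+4h .
\end{equation}

For $B>m$ let $G_B(y)=\min\{1,e^{-(y-B+m)/m}\}$. Contract $j$ is the quota contract with constant share $\sigma_j$ and renewal probabilities
\[
p_t=\frac{G_{B_j}((t+1)\sigma_j)}{G_{B_j}(t\sigma_j)}\in[e^{-\sigma_j/m},1].
\]
The menu consists of contracts $0,\dots,J$ and the spot contract. Type $0$ takes the spot contract.

Fix a type $\delta>0$ and put $z_j=-\ln\delta/\sigma_j$, so that $z_{j+1}=(1+h)z_j$. Let $P_j$ be his payoff from always building $x^*$ in contract $j$, and let $\hat P_j\ge P_j$ be the supremum over all strategies. Define
\[
I(B,z)=\int_0^\infty G_B(y)e^{-zy}dy=\int_0^{B-m}e^{-zy}dy+\frac{m\,e^{-z(B-m)}}{1+mz}.
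\]
Since $\int_0^\infty yG_B(y)\,dy=Q(B)$, we have for $z\ge0$
\begin{equation}\label{eq:I}
I(B,0)=B,\qquad \partial_zI\ge-Q(B),\qquad \partial_BI=\frac{e^{-z(B-m)}}{1+mz}\ge e^{-zB}.
\end{equation}
The payoff $P_j=\sigma_j\sum_tG_{B_j}(t\sigma_j)e^{-z_jt\sigma_j}$ is a left Riemann sum of a decreasing function, so
\begin{equation}\label{eq:riemann}
I(B_j,z_j)\le P_j\le I(B_j,z_j)+\sigma_j .
\end{equation}

\emph{Step 2: three consequences of Lemma~\ref{lem:verify}.}
Let $\bar z>0$ solve $m/(1+m\bar z)=\kappa+\gamma$.

(a) If $z_j\le\bar z$, then $\hat P_j=P_j$. The continuation values $v_t$ of always building $x^*$ satisfy the first condition in \eqref{eq:verify} with equality. They satisfy the second because
\[
v_t\ge\sigma_j\sum_{i\ge0}e^{-i\sigma_j(z_j+1/m)}\ge\frac m{1+mz_j}\ge\kappa+\sigma_j .
\]

(b) If $z_j>\bar z$, then $\hat P_j\le B_j-\gamma$. The values $v_t$ from (a) for the more patient type $e^{-\bar z\sigma_j}$ also satisfy \eqref{eq:verify} for $\delta$. Hence
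\[
\hat P_j\le I(B_j,\bar z)+\sigma_j\le(B_j-m)+(\kappa+\gamma)+\gamma=B_j-\gamma .
\]

(c) If $z_j\ge1/\kappa$, then $\hat P_j<1$. Here $\delta\le e^{-\sigma_j/\kappa}\le\kappa/(\kappa+\sigma_j)$, so the constant $v_t=\kappa+\sigma_j<1$ satisfies \eqref{eq:verify}.

\emph{Step 3: the menu is coordinating.}
Fix an integer $d\ge1$, independent of $N$, with $Q(\bar B)(1+h)^{-d}/\kappa\le\gamma/4$. For large $N$, \eqref{eq:slow} gives $B_j-B_i\le\gamma/4+4h$ whenever $0\le j-i\le d$. We show that a contract $j$ with $z_j>\bar z$ is strictly worse than another option.

If $z_j\ge1/\kappa$, the spot contract is better by (c). If $j<d$, it is better by (b), since $\hat P_j\le B_0+\gamma/4+4h-\gamma<1$. In the remaining case $j\ge d$ and $z_j<1/\kappa$. Then \eqref{eq:I}, \eqref{eq:riemann} and (b) give
\[
P_{j-d}\ge B_{j-d}-z_{j-d}Q(\bar B)\ge B_j-\gamma/2-4h>B_j-\gamma\ge\hat P_j .
\]
The best option is therefore the spot contract or a contract covered by (a), and always building $x^*$ is optimal in it. We break ties in a fixed order.

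\emph{Step 4: the share.}
Suppose that a type $\delta<1-1/N$ chooses a share $s>(C+1)(1-\delta)$. Since $s\le1$, we have $\delta>C/(C+1)$, and so $-\ln\delta\le(1-\delta)/\delta<s/C$.

If he chose the spot contract, then $z_0<1/(Ch^2)$. For large $N$ this gives $P_0\ge1+h-Q(\bar B)/(Ch^2)>1$, a contradiction.

If he chose contract $j$, then $j<J$, because $\sigma_J\le1/N<1-\delta$. Also $z_j<1/C$ and $z_{j+1}<2/C$. By \eqref{eq:I} and \eqref{eq:riemann},
\begin{align*}
P_{j+1}-P_j&\ge\big[I(B_{j+1},z_{j+1})-I(B_j,z_{j+1})\big]-\big[I(B_j,z_j)-I(B_j,z_{j+1})\big]-\sigma_j\\
&\ge e^{-2\bar B/C}(B_{j+1}-B_j)-\frac{hQ(B_j)}C-\sigma_j\\
&=\big((1+h)e^{-2\bar B/C}-1\big)\Big(\frac{hQ(B_j)}C+\sigma_j\Big).
\end{align*}
This is positive for large $N$, again a contradiction.

None of the conditions on $N$ depends on the type. Hence $C_{\rm fix}(N)\le\alpha\ln N+1$ for all large $N$. The stated range of the limit holds because $\kappa/\arctan\kappa$ increases from $1$ to $4/\pi$ on $(0,1)$.
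\end{proof}

\paragraph{Proof of Corollary \ref{cor:two}}
\begin{proof}
The upper bound follows from \eqref{eq:kraft}. The menu just constructed coordinates all of $[0,1)$. For $1/N<\eta<1$ it satisfies
\[
\int_0^1\theta(\delta)\,d\delta\ge\int_{1-\eta}^{1-1/N}\Big(\frac1{s(\delta)}-1\Big)d\delta\ge\frac{\ln(\eta N)}{\alpha\ln N+1}-\eta .
\]
Let $N\to\infty$, then $\eta\to0$, and then $\alpha\to\kappa/(2\arctan\kappa)$. By Lemma~\ref{lem:kappa}, $\kappa$ is arbitrarily small for suitably large $b\lambda$ and $M$, and $2\arctan(\kappa)/\kappa\to2$ as $\kappa\to0$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:general}}
\begin{proof}
For a given type write $\langle X_t\rangle=\E[\sum_{t<Y}\delta^tX_t]/T$. The two firms' profits add up to $\Pi(x_t)$, so
\[
\ell=U/T+\langle1-\Pi(x_t)\rangle .
\]
Both terms are nonnegative, so each is at most $\ell$. In particular $U\le\ell T$.

Put $\mu=S(x^*)$ and $\varepsilon=(g-g')/2$. The capacities with $(r-k)(\mu-S(x))\ge\varepsilon$ form a compact set that omits $x^*$, so $1-\Pi$ has a positive lower bound on that set. Hence there is an $A>0$ with
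\[
(r-k)(\mu-S(x))^+\le\varepsilon+A(1-\Pi(x))\qquad\text{for all }x .
\]
Since $0\le r-w_t\le r-k$,
\[
\mu\langle r-w_t\rangle\le\langle(r-w_t)S(x_t)\rangle+\varepsilon+A\ell\le1+\varepsilon+A\ell .
\]
Using $g=\Pi(x_g)-S(x_g)/\mu$ and $S(x_g)\le\mu$, we obtain
\[
\langle\pi(x_g,w_t)\rangle=\Pi(x_g)-S(x_g)\langle r-w_t\rangle\ge g-\varepsilon-A\ell .
\]
On $\{Y>t\}$ the supplier can build $x_g$ and then nothing, so $V_t\ge\pi(x_g,w_t)$. By Lemma~\ref{lem:envelope}, for almost every $\delta$,
\[
U'\ge\sum_{t\ge0}\delta^t\E V_t-U\ge\big(g-\varepsilon-(A+1)\ell\big)T .
\]
Take $\ell_0=\varepsilon/(A+1)$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:lower}}
\begin{proof}
Write $\tau=\ln\frac1{1-\delta}$. Suppose that $\ell\le\alpha(1-\delta)\tau$ for all $\delta$ near $1$, where $0<\alpha<g$, and pick $g'\in(\alpha,g)$. Then $\ell\to0$, so Lemma~\ref{lem:general} gives $U'\ge g'T\ge g'$ almost everywhere near $1$. Hence $U$ is eventually positive, and
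\[
(\ln U)'\ge\frac{g'}\ell\ge\frac{g'}\alpha\cdot\frac1{(1-\delta)\tau}=\frac{g'}\alpha(\ln\tau)' .
\]
So $U$ is at least a positive multiple of $\tau^{g'/\alpha}$ near $1$. But $T\le1/(1-\delta)$ gives $U\le\ell T\le\alpha\tau$. Since $g'/\alpha>1$, this is a contradiction.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:ladder}}
\begin{proof}
Fix $\delta$ and let $n$ be as in the statement. Put $v_t=1$ for $t\ge n$ and $v_t=\sigma_t+\delta v_{t+1}$ for $t<n$. We have $\sigma_t\ge1-\delta$ exactly when $t<n$. So $v_t\ge1$ by backward induction, and $v_t\ge\sigma_t+\delta v_{t+1}$ for every $t$.

In every contract of the menu, $(s_t,p_t)$ is either $(\sigma_t,1)$ or $(1,0)$. Thus $(v_t)$ satisfies \eqref{eq:verify} for all of them, and no choice earns more than $v_0$. Choosing the term $n$ and always building $x^*$ earns $v_0$. The menu is therefore coordinating, and $\ell=U/T$.

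Put $\rho=1-\delta$. Since $1-e^{-y}\ge(1-1/e)\min\{y,1\}$ for $y\ge0$,
\begin{equation}\label{eq:ladder}
U\le1+\sum_{t<n}\sigma_t,\qquad
T=\frac{1-\delta^{n+1}}\rho\ge\Big(1-\frac1e\Big)\min\Big\{n+1,\frac1\rho\Big\}.
\end{equation}
For $\sigma_t=1/(t+1)$ we have $n=\lfloor1/\rho\rfloor$. Then $U\le2+\ln(1/\rho)$ and $T\ge(1-1/e)/\rho$, which proves the bound.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:var}}
\begin{proof}
\emph{Upper bound.} Let $K>1$ solve $K^K=N$, so that $K\sim\ln N/\ln\ln N$. Use the ladder
\[
\sigma_t=(K(t+1))^{-K/(K+1)}.
\]
A type with $\rho=1-\delta>1/N$ chooses $n=\lfloor\nu\rfloor$, where $\nu=\rho^{-1-1/K}/K$. We have $1\le K\nu\rho=\rho^{-1/K}\le K$. In particular $\nu\le1/\rho$, so \eqref{eq:ladder} gives $T\ge(1-1/e)\nu$ and
\[
U\le1+\int_0^\nu(Ky)^{-K/(K+1)}dy=1+(K+1)\nu\rho\le(2K+1)\nu\rho .
\]
Hence $\ell\le\frac e{e-1}(2K+1)(1-\delta)$.

\emph{Lower bound.} Fix $g'\in(0,g)$, and take $\ell_0$ from Lemma~\ref{lem:general}. Suppose that a menu has $\ell(\delta)\le C(1-\delta)$ on $[0,1-1/N)$. It suffices to treat $1\le C\le\ln N$. Put $\delta_0=1-\ell_0/C$ and $\delta_1=1-\ell_0/(2C)$. For large $N$ both are below $1-1/N$.

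Above $\delta_0$ we have $\ell\le\ell_0$, so $U'\ge g'T\ge g'$ almost everywhere. Hence $U(\delta_1)\ge g'\ell_0/(2C)$. Above $\delta_1$ we have $(\ln U)'\ge g'/\ell\ge g'/(C(1-\delta))$ almost everywhere, while $U\le\ell T\le C$. Integrating over $[\delta_1,1-1/N)$ gives
\[
\frac{g'}C\,\ln\frac{N\ell_0}{2C}\le\ln\frac{2C^2}{g'\ell_0}.
\]
Since $C\le\ln N$, the left logarithm is $(1-o(1))\ln N$ and the right one is at most $(2+o(1))\ln\ln N$. So $C\ge(g'/2-o(1))\ln N/\ln\ln N$. Let $g'\to g$.
\end{proof}

\end{document}
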